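\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Dir}{\mathrm{D}}
\newcommand{\Neu}{\mathrm{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\newtheorem{defi}{Definition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{cor}[defi]{Corollary}

\title[Eigenvalues of a generic triangle]{The Laplacian eigenvalues of a generic triangle are algebraically independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that, for almost every Euclidean triangle, the Dirichlet eigenvalues, the positive Neumann eigenvalues and the coordinates of the vertices are algebraically independent over $\Q$. In particular the Dirichlet spectrum is non-resonant. The same holds for almost every simple polygon with a given number of vertices and, as far as Dirichlet eigenvalues are concerned, for almost every simplex in any dimension $d\geq2$. The proof follows analytic eigenvalue branches as the domain becomes thin and ends with a transcendence argument. As an application, the Schr\"odinger equation in almost every simplex, with Dirichlet conditions, is approximately controllable by a uniform field of fixed direction.
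\end{abstract}

\maketitle

\section*{Introduction}

A spectrum is called \emph{non-resonant} if the eigenvalues, repeated according to multiplicity, are linearly independent over $\Q$. The condition says that the phases of the modes of the Schr\"odinger equation evolve independently, and for this reason it appears as a hypothesis in quantum control \cite{CMSB}. It fails on rectangles and on the equilateral triangle, where $4\lambda$ is an eigenvalue whenever $\lambda$ is. One expects it to hold for typical shapes, but this is harder to prove when the class of shapes is small.

Among smooth domains, generic simplicity of the Dirichlet spectrum is due to Micheletti \cite{Mi} and Uhlenbeck \cite{Uh}, and generic non-resonance to Privat and Sigalotti \cite{PS}. F\"urst, Hekkelman and Leimbach \cite{FHL} recently showed that a generic metric on a closed manifold avoids any countable list of nontrivial analytic relations among its positive eigenvalues. All these results use infinitely many directions of perturbation. For polygons, Hillairet and Judge proved generic simplicity when there are at least four vertices \cite{HJ1}. In a much longer work \cite{HJ2} they treated the Dirichlet spectrum of triangles and simplices. As far as we know, the existence of a triangle with non-resonant spectrum has remained open.

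We show here that the eigenvalues of a generic triangle satisfy no nontrivial polynomial relation with rational coefficients. More precisely, for every $\ell\geq3$ and almost every simple $\ell$-gon, the Dirichlet eigenvalues, the positive Neumann eigenvalues and the coordinates of the vertices are algebraically independent (Theorem~\ref{polygons}). For Dirichlet eigenvalues the same is true of almost every simplex of $\R^d$, $d\geq2$ (Theorem~\ref{simplices}). The method gives no explicit example, and does not cover subfamilies such as right or isosceles triangles.

As in \cite{HJ1,PS}, we propagate a hypothetical relation along analytic paths of domains. Two other ingredients of \cite{PS} are missing in our setting. The first is Teytel's theorem \cite{Te}, which provides paths without eigenvalue crossings. The second is the linear independence of the shape derivatives of the eigenvalues, which is impossible when there are finitely many parameters.

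The first ingredient is replaced by Theorem~\ref{branches}. Send one vertex of a triangle to infinity along a side, keeping the angle at the other end of that side slightly different from $\pi/2$. Every analytic branch that starts below a prescribed energy then becomes, eventually, the $n$th eigenvalue for a fixed $n$. The reason is that the slanted end converts each excited transverse mode into lower, travelling ones, and these force the eigenvalue to decrease. Following branches along such degenerations is the strategy of \cite{HJ2}, where branches converging to an excited transverse level have to be separated from each other. Here they do not occur. The use of coupling with lower modes to rule out a branch is in the spirit of \cite{HJ3}.

The second ingredient is replaced by functional transcendence. The low eigenvalues of a thin triangle are governed by equations involving Airy and Bessel functions, in which one shape parameter survives. We prove that their roots are algebraically independent functions of this parameter, using the method of Ax \cite{Ax} in the form given by Bl\'azquez-Sanz, Casale, Freitag and Nagloo \cite{BCFN}. (See \cite{BKKP} for related questions on Bessel functions.)

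Section~\ref{abstract} reduces generic properties to properties of thin simplices. Section~\ref{consequences} contains the transcendence argument and the main theorems. Section~\ref{control} applies them to the Schr\"odinger equation.

\section{Generic properties by degeneration}\label{abstract}

\subsection{Notations and abstract genericity result}

Let $d\geq2$. Listing the vertices, we regard the set $\mathcal S_d$ of positively oriented simplices of $\R^d$ as an open subset of $\R^{d(d+1)}$. Likewise $\mathcal P_\ell\subset\R^{2\ell}$ is the open set of simple $\ell$-gons, described counterclockwise, angles equal to $\pi$ being allowed. Both sets are connected (see \cite[Section 3]{HJ1}). We write $\mathcal M$ for either of them and $\Omega_\theta$ for the domain with vertices $\theta\in\mathcal M$. A property is \emph{generic} if it holds outside a countable union of closed null subsets of $\mathcal M$. It then holds almost everywhere and on a residual set.

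The Dirichlet and Neumann eigenvalues of $-\Delta$ are denoted by $\lambda^{\Dir}_n$ and $\lambda^{\Neu}_n$, $n\geq1$, in nondecreasing order and with multiplicity. Thus $\lambda_1^{\Neu}=0$. Eigenfunctions are real and normalized in $L^2$. \emph{Neumann conditions are considered only when $d=2$.}

A \emph{relation} consists of boundary conditions $b_1,\dots,b_k\in\{\Dir,\Neu\}$ and a real-analytic function $F(\theta,E_1,\dots,E_k)$. For simplices, $F$ may also depend analytically on $u_1,\dots,u_k\in L^2(\Omega_\theta)$, this space being identified with a fixed one by an affine change of variables. We say that $\Omega_\theta$ \emph{satisfies $F$ below $\Lambda$} if $F$ vanishes on some eigenpairs $(E_i,u_i)$ with boundary conditions $b_i$, such that $0<E_i\leq\Lambda$ and $u_i\perp u_j$ whenever $i\neq j$ and $b_i=b_j$. The set $Z_\Lambda(F)$ of these $\theta$ is closed in $\mathcal M$, by compactness of the embedding $H^1\subset L^2$. Put $Z(F)=\bigcup_\Lambda Z_\Lambda(F)$.

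The following dichotomy adapts the argument of \cite{HJ1}.

\begin{lemma}\label{dichotomy}
Assume that $F$ does not depend on the eigenfunctions, or that the spectra involved are simple for almost every $\theta$. Then either $Z(F)$ is null, or every compact subset of $\mathcal M$ lies in some $Z_\Lambda(F)$.
\end{lemma}

\begin{proof}
Cover $\mathcal M$ by small balls $B$ on which $\Omega_\theta$ is the image of a fixed domain by a piecewise affine homeomorphism depending affinely on $\theta$. Along a chord of $B$ there is a complete orthonormal family of analytic branches of eigenpairs \cite[Chapter VII]{Kato}. Differentiating the Rayleigh quotient gives $|E'|\leq CE$ for every branch, with $C$ depending only on $B$.

Suppose that $Z_\Lambda(F)\cap B$ has positive measure, and let $\theta\in B$. By Fubini's theorem, some chord through $\theta$ contains uncountably many points of $Z_\Lambda(F)$. Under the second assumption we may require the spectra to be simple at these points. At each of them, $F$ vanishes on a $k$-tuple of distinct branches with values in $(0,\Lambda]$, for some choice of signs. There are countably many such choices, so one of them occurs uncountably often, and $F$ vanishes on it along the whole chord. Hence $B\subset Z_{C'\Lambda}(F)$. We conclude by connectedness.
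\end{proof}

Fix an open simplex $\omega\subset\R^{d-1}$ with a vertex at $0$, and let $\rho$ be the barycentric coordinate of this vertex. If $d=2$ we take $\omega=(0,1)$ and $\rho(y)=1-y$. For $a\geq0$ and $L>0$ set
$$
\Omega_{a,L}=\{(x,y)\in\R\times\omega\mid -a\rho(y)<x<L\rho(y)\}.
$$
This is a simplex. Its vertices are $p=(L,0)$, $(-a,0)$ and the nonzero vertices of $\{0\}\times\omega$. For $a>0$ its section at abscissa $x$ is $r(x)\omega$, where $r(x)=1-\max(x/L,-x/a)$.

Given a boundary condition, let $(\nu_m,\varphi_m)_{m\geq1}$ be the eigenpairs of $\omega$, and define
$$
\gamma_{km}=\int_\omega\rho\,\varphi_k\varphi_m\quad(\Dir),\qquad
\gamma_{km}=\int_\omega\rho\,(\nabla\varphi_k\cdot\nabla\varphi_m-\nu_k\varphi_k\varphi_m)\quad(\Neu).
$$

\begin{defi}
The simplex $\omega$ is \emph{admissible} for this boundary condition if its spectrum is simple and, for every $k\geq2$, there exists $m<k$ with $\gamma_{km}\neq0$.
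\end{defi}

The interval $(0,1)$ is admissible for both conditions. Indeed $\int_0^1(1-y)\cos(j\pi y)\,dy=2/(j\pi)^2$ for odd $j$. Hence $\gamma_{k,k-1}$ is a nonzero multiple of $1-(2k-1)^{-2}$ in the Dirichlet case, and of $1+(2k-3)^{-1}$ in the Neumann case.

The next result is proved in Section~\ref{proofbranches}.

\begin{theorem}\label{branches}
Let $\omega$ be admissible and $\Lambda>0$. There exists $a_0\in(0,1)$ with the following property. Let $0<a<a_0$, and let $E:[1,\infty)\to(0,\infty)$ be an analytic function such that $E(L)$ is an eigenvalue of $\Omega_{a,L}$ for every $L$. If $E$ takes a value $\leq\Lambda$, then there exists $n$ such that, for all large $L$, $E(L)$ is simple and equal to $\lambda_n(\Omega_{a,L})$.
\end{theorem}

Eigenvalues of fixed index have one-dimensional limits. For $0<\tau\leq1$ let $V_\tau(\xi)=\max(\xi,-\xi/\tau)$, and let $V_0(\xi)=\xi$ for $\xi>0$. Denote by $\mu_n^{\Dir}(\tau)$ the eigenvalues of $-d^2/d\xi^2+V_\tau$ on $\R$. For $\tau=0$ this operator is taken on $(0,\infty)$ with a Dirichlet condition, and its eigenfunctions are denoted by $f_n$. Denote by $\mu_n^{\Neu}(\tau)$ the eigenvalues associated with the Rayleigh quotient
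$$
\int_{-\tau}^1(1-V_\tau)f'^2\Big/\int_{-\tau}^1(1-V_\tau)f^2,
$$
with no boundary condition imposed. In both problems the solutions of finite energy on $\xi>0$ form a line, so the spectrum is simple. By perturbation theory the eigenvalues are analytic in $\tau\in(0,1)$.

Asymptotics of the following kind are well known \cite{FS,OB}. We give the proof because we need uniformity in $\tau$.

\begin{prop}\label{limit}
Let $L\to\infty$ along a sequence, with $0<a\leq L$ and $a/L\to\tau$. Let $\nu$ be the first Dirichlet eigenvalue of $\omega$ and $\eps=(2\nu/L)^{1/3}$. Then
$$
\eps^{-2}\big(\lambda_n^{\Dir}(\Omega_{a,L})-\nu\big)\to\mu_n^{\Dir}(\tau),\qquad
L^2\lambda_n^{\Neu}(\Omega_{a,L})\to\mu_n^{\Neu}(\tau).
$$
If $a$ is fixed, the Dirichlet eigenfunctions $\phi_n$ satisfy $\eps\,|\int x\phi_i\phi_j|\to|\int_0^\infty\xi f_if_j|$.
\end{prop}

\begin{proof}
Extend $u\in H^1_0(\Omega_{a,L})$ by zero to $\R\times\omega$ and set $U(\xi,y)=\eps^{-1/2}u(\xi/\eps,y)$. Then
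$$
\eps^{-2}\int(|\nabla u|^2-\nu u^2)=\int(\partial_\xi U)^2+\eps^{-2}\int(|\nabla_yU|^2-\nu U^2).
$$
The last term is at least $\eps^{-2}(\nu_2-\nu_1)\|U-\langle U,\varphi_1\rangle_\omega\varphi_1\|^2$. It is also at least $\int V_{a/L}U^2$, because the first eigenvalue of $r\omega$ is $\nu r^{-2}$ and
$$
\nu(r^{-2}-1)\geq2\nu(1-r)=\eps^2V_{a/L}.
$$
Hence every normalized sequence with bounded form has a subsequence converging in $L^2$ to some $f(\xi)\varphi_1(y)$, and the lower limit of the form along it is at least $\int f'^2+V_\tau f^2$. If $\tau=0$, then $f$ vanishes for $\xi\leq0$.

Conversely, the trial functions $f(\xi)\varphi_1(y/r)$ attain this bound in the limit, for $f$ smooth with compact support (contained in $(0,\infty)$ if $\tau=0$). The min-max principle gives convergence of the eigenvalues. Since the limit spectrum is simple, the eigenfunctions converge too, up to sign.

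Let $a$ be fixed and let $U$ correspond to $\phi_n$. The quantities $\int(\partial_\xi U)^2$ and $\int_{\xi>0}\xi U^2$ are lower semicontinuous, and their sum is at most $\mu_n^{\Dir}(0)+o(1)$. So $\sqrt\xi\,U\to\pm\sqrt\xi f_n\varphi_1$ strongly in $L^2(\xi>0)$. As $U=0$ for $\xi<-\eps a$, the last assertion follows.

In the Neumann case, the substitution $x=L\xi$ turns $L^2$ times the Rayleigh quotient into $\int((\partial_\xi U)^2+L^2(\partial_yU)^2)/\int U^2$ on $\Omega_{a/L,1}$. These triangles are images of $\Omega_{\tau,1}$ by affine maps tending to the identity. A normalized sequence with bounded quotient therefore has a subsequence converging, weakly in $H^1$ and strongly in $L^2$, to a function of $\xi$ alone. This gives the lower bound. The limit eigenfunctions are Lipschitz (see Section~\ref{transcendence}), and their Lipschitz extensions to $\R$ give the upper bound.
\end{proof}

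It follows that each $\mu_n^b$ is continuous on $[0,1]$. It also follows that, for each $n$, the eigenvalue $\lambda_n^b(\Omega_{a,L})$ is simple throughout
$$
\mathcal T(L_0)=\{(a,L)\mid L>L_0,\ 0<a<L\}
$$
if $L_0$ is large enough. We can now state the abstract result. By Lemma~\ref{dichotomy}, its hypothesis holds for any relation on $\mathcal S_d$ to which that lemma applies and for which $Z(F)$ is not null.

\begin{theorem}\label{reduction}
Let $F$ be a relation on the family $(\Omega_{a,L})_{a,L>0}$, and let $\omega$ be admissible for the boundary conditions involved. Assume that there exists $\Lambda$ such that $\Omega_{a,L}$ satisfies $F$ below $\Lambda$ for all $(a,L)\in(0,1]\times[1,2]$. Then there exist $L_0$ and distinct pairs $(b_i,n_i)\neq(\Neu,1)$ such that $F$ vanishes identically on $\mathcal T(L_0)$ when evaluated on the eigenvalues $\lambda_{n_i}^{b_i}(\Omega_{a,L})$ and on corresponding eigenfunctions.
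\end{theorem}

\begin{proof}
Fix $a<a_0$ and consider complete families of analytic branches of eigenpairs for $L\geq1$. By Theorem~\ref{branches}, a branch taking a value in $(0,\Lambda]$ is eventually simple. By analyticity it meets the other branches of its family at only countably many values of $L$. Thus, for all but countably many $L\in[1,2]$, the eigenvalues below $\Lambda$ are simple and $F$ vanishes on a tuple of branches.

As in Lemma~\ref{dichotomy}, one such tuple annihilates $F$ for every $L\geq1$. For large $L$ its members have fixed indices $n_i$, by Theorem~\ref{branches}. Uncountably many $a$ give the same indices. Choose $L_0\geq1$ so that the corresponding eigenvalues are simple on the convex set $\mathcal T(L_0)$. There the eigenpairs can be chosen analytic in $(a,L)$. For some choice of signs, $F$ vanishes on uncountably many half-lines $\{a\}\times(L_0,\infty)$, hence on $\mathcal T(L_0)$.
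\end{proof}

\subsection{Analytic branches on thin simplices}\label{proofbranches}

In this section the boundary condition is fixed, $\omega$ is admissible and $a\leq1\leq L$. As $L\to\infty$, the simplex $\Omega_{a,L}$ tends to the slanted half-cylinder
$$
\mathcal C_a=\{(x,y)\in\R\times\omega\mid x>-a\rho(y)\}.
$$
Let $K_a=\mathcal C_a\cap\{x<0\}$. Integration in $x$ gives
\begin{equation}\label{cap}
\|u\|_{L^2(K_a)}^2\leq2a\|u(0,\cdot)\|_{L^2(\omega)}^2+2a^2\|\partial_xu\|_{L^2(K_a)}^2 .
\end{equation}
By the trace inequality, the right-hand side is at most $Ca\|u\|^2_{H^1(\Omega_{a,1})}$.

Let $v$ be a weak solution of $-\Delta v=Ev$ on $\mathcal C_a$ with the given boundary condition, of class $H^1$ on bounded subsets. For $x>0$ we have $v=\sum v_m(x)\varphi_m(y)$ with $v_m''=(\nu_m-E)v_m$. We call $v$ \emph{non-radiating} if
$$
v_m=0\ \text{ when }\nu_m<E,\qquad v_m=c_me^{-\kappa_mx}\ \text{ when }\nu_m>E,
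$$
where $\kappa_m=\sqrt{\nu_m-E}$. Nothing is required when $\nu_m=E$. If $a=0$ and $E\notin\{\nu_m\}$, the boundary condition forces a non-radiating solution to vanish. A small slant removes the restriction on $E$.

\begin{lemma}\label{radiation}
Let $\Lambda>\nu_1$. If $a>0$ is small enough, then every non-radiating solution on $\mathcal C_a$ with $\nu_1<E\leq\Lambda$ is zero.
\end{lemma}

\begin{proof}
Suppose $v\neq0$. Being analytic, $v$ does not vanish identically on $K_a$. Let $k\geq2$ be the least index with $\nu_k\geq E$; it ranges over a finite set. Put $g=v(0,\cdot)=\sum_{n\geq k}c_n\varphi_n$ and $\beta=v_k'(0)$. If $E<\nu_k$, then $\beta=-\kappa_kc_k$.

Let $\psi$ be of class $H^1$ on bounded subsets of $\mathcal C_a$, with zero boundary values in the Dirichlet case, and write $\psi(0,\cdot)=\sum\psi_n\varphi_n$. Test the equation against $\psi$ times a cut-off in $x$, and expand in modes for $x>0$. This yields
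\begin{equation}\label{weak}
\int_{K_a}(\nabla v\cdot\nabla\psi-Ev\psi)=\beta\psi_k-\sum_{n>k}\kappa_nc_n\psi_n .
\end{equation}
In particular
\begin{equation}\label{energy}
\int_{K_a}(|\nabla v|^2-Ev^2)+\sum_{n>k}\kappa_nc_n^2=\beta c_k .
\end{equation}
Choose $m<k$ with $\gamma_{km}\neq0$. Below, norms of $v$ and $\psi$ are taken on $K_a$.

\emph{Dirichlet case.} We have $\|v\|\leq a\|\partial_xv\|$ and $\|g\|^2\leq a\|\partial_xv\|^2$. For small $a$, \eqref{energy} gives $0<\|\nabla v\|^2\leq2\beta c_k$. We may therefore assume $\beta=1$, and then $\|\nabla v\|\leq2\sqrt a$ and $\|g\|\leq2a$.

Take $\psi=(x+a\rho)\varphi_m$ in \eqref{weak}. We have $\int_{K_a}\partial_xv\,\partial_x\psi=\int_\omega g\varphi_m=0$ and $\|\psi\|+\|\nabla_y\psi\|\leq Ca^{3/2}$, so the left-hand side is $O(a^2)$. On the right, $\psi_k=a\gamma_{km}$. Since $\kappa_n^2\leq\nu_n$, the sum is bounded by $a\|g\|\,\|\nabla(\rho\varphi_m)\|_{L^2(\omega)}=O(a^2)$. Hence $\gamma_{km}=O(a)$, which is false for small $a$.

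\emph{Neumann case.} Taking $\psi=\varphi_k$ in \eqref{weak} gives $|\beta|\leq C\sqrt a\,\|v\|_{H^1}$. Together with \eqref{cap} and \eqref{energy}, this implies, for small $a$,
$$
\|v\|_{H^1}^2+\sum_{n>k}\kappa_nc_n^2\leq Ca\|g\|^2 .
$$
We may thus assume $\|g\|=1$ and $c_k\geq0$. Suppose that such solutions exist for a sequence $a\to0$, with $k$ fixed. Since $\kappa_n^2\geq\nu_{k+1}-\nu_k$ for $n>k$, we get $g\to\varphi_k$. Also $\beta\to0$, so $E\to\nu_k$.

The functions $v(a\xi,y)$ are bounded in $H^1(K_1)$ and their $\xi$-derivatives tend to zero. Hence they converge weakly to $\varphi_k(y)$. Take $\psi=\varphi_m$ in \eqref{weak}, so that the right-hand side vanishes. Dividing by $a$ and passing to the limit gives $\gamma_{km}=0$, a contradiction.
\end{proof}

Near the far vertex $p$ the variables separate exactly. Let $R$ be the distance to $p$. For $x>0$ let $\eta=y/r(x)\in\omega$, which is constant on rays issuing from $p$. In the coordinates $(R,\eta)$, the set $\Omega_{a,L}\cap\{R<L\}$ is $(0,L)\times\omega$. Its metric is $dR^2+(R/L)^2\mathsf g_L$, where $\mathsf g_L$ tends smoothly to the Euclidean metric of $\omega$. The eigenpairs $(\nu_m^L,\varphi_m^L)$ of $(\omega,\mathsf g_L)$ therefore tend to $(\nu_m,\varphi_m)$, for a choice of signs.

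If $u$ is an eigenfunction of $\Omega_{a,L}$ with eigenvalue $E>0$, write $(R/L)^{(d-1)/2}u=\sum w_m(R)\varphi_m^L(\eta)$. Then
\begin{equation}\label{ode}
w_m''+q_mw_m=0,\qquad q_m=E-\frac{L^2\nu_m^L+(d-1)(d-3)/4}{R^2}.
\end{equation}
Since $u\in H^1$, the function $w_m$ is a multiple of $\sqrt R\,J_\alpha(\sqrt E\,R)$, where $\alpha=(L^2\nu_m^L+(d-2)^2/4)^{1/2}$.

\begin{lemma}\label{travel}
Let $u_j$ be eigenfunctions of $\Omega_{a_j,L_j}$, with $L_j\to\infty$ and eigenvalues $E_j\to E_\infty\in(\nu_1,\Lambda]$. Assume either that $a_j=a>0$ is fixed and as in Lemma~\ref{radiation}, or that $a_j\to a=0$ and $E_\infty\notin\{\nu_m\}$. Then
$$
\liminf_j\int_{x>0}(\partial_xu_j)^2>0,\qquad\lim_j\int_{K_{a_j}}u_j^2=0 .
$$
\end{lemma}

\begin{proof}
We drop the index $j$ and take it large. Put
$$
M^2=\int_{x<2}u^2,\qquad\delta^2=L^{-2}+\int_{x>0}(\partial_xu)^2 .
$$
As $\delta$ is bounded, both assertions follow from the inequalities $c\leq LM^2\leq C\delta^2$, with $c>0$.

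The lower bound comes from an identity of Rellich type (compare \cite{Ch}). By \eqref{ode},
$$
2E\int_0^Rw_m^2=R\,(w_m'^2+q_mw_m^2)-w_mw_m' .
$$
Use $q_m\leq E+1$, sum over $m$ and average over $R\in(L-1,L)$. This gives $\int_{R<L-1}u^2\leq CL\|u\|^2_{H^1(x<3/2)}$, which is at most $CLM^2$ by Caccioppoli's inequality. Since $\|u\|=1$, we get $LM^2\geq c$.

For the upper bound, suppose that $\delta^2/(LM^2)\to0$ along a subsequence. Since $\partial_Ru=-\partial_xu+O(|\nabla u|/L)$, we have $\int_{L/2}^Lw_m'^2\leq C\delta^2$. We distinguish three kinds of modes.

If $\nu_m<E_\infty$, there is a fixed $s\in(\frac12,1)$ such that $c\leq q_m\leq C$ and $|q_m'|\leq C/L$ on $I=[sL,L]$. By Gronwall's lemma, the values of $\mathcal E=w_m'^2+q_mw_m^2$ on $I$ are all comparable. Integrating $\mathcal E=2w_m'^2-(w_mw_m')'$ over $I$ gives $\sup_I\mathcal E\leq C\delta^2/L=o(M^2)$.

If $\nu_m>E_\infty$, then $q_m<0$ on $(0,L]$, for all such $m$ simultaneously. So $w_m^2$ is convex and vanishes at $0$, hence is nondecreasing. For $X>0$, the sum over these $m$ of $\int_{L-X}^Lw_m^2$ is thus at most $(X+1)M^2$.

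If $\nu_m=E_\infty$, equation \eqref{ode} has bounded coefficients on $[L-X,L]$, and so $\int_{L-X}^Lw_m^2\leq C_XM^2$.

Therefore $u/M$ is bounded in $L^2(x<X)$ for every $X$, and in $H^1(x<X)$ by Caccioppoli's inequality. Straighten the part $x>0$ by $(x,y)\mapsto(x,\eta)$. On bounded sets this map and $(x,y)\mapsto(L-R,\eta)$ both tend to the identity in $C^1$. A subsequence of $u/M$ converges on bounded sets, weakly in $H^1$ and strongly in $L^2$, to a solution $v$ on $\mathcal C_a$ with energy $E_\infty$ and $\int_{x<2}v^2=1$. When $a_j\to0$, no mass is lost in $K_{a_j}$, by \eqref{cap}. In that case the Neumann condition passes to the limit because $|K_{a_j}|\to0$, and the Dirichlet condition because $\|u(0,\cdot)\|^2\leq a_j\|\partial_xu\|_{L^2(K_{a_j})}^2$.

The modes $v_m(x)$ are the weak limits of $w_m(L-x)/M$. They vanish if $\nu_m<E_\infty$, and cannot grow exponentially if $\nu_m>E_\infty$. So $v$ is non-radiating and nonzero, which is impossible under either assumption.
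\end{proof}

\begin{proof}[Proof of Theorem~\ref{branches}]
Enlarging $\Lambda$, we may assume that $\Lambda>\nu_2$, that $\Lambda\notin\{\nu_m\}$, and that $E(L_*)\leq\Lambda-1$ for some $L_*\geq1$.

Identify the simplices $\Omega_{a,L}$, $L\geq1$, by stretching the part $x>0$ in the direction $x$. The function $E$ is one of the analytic branches of the resulting family of forms. Differentiating the Rayleigh quotient gives, for some eigenfunction $u$ with eigenvalue $E(L)$,
\begin{equation}\label{derivative}
\begin{split}
LE'(L)&=\int_{x>0}\big(|\nabla_yu|^2-(\partial_xu)^2-Eu^2\big)\\
&=-2\int_{x>0}(\partial_xu)^2-\int_{K_a}(|\nabla u|^2-Eu^2)\\
&\leq-2\int_{x>0}(\partial_xu)^2+E\int_{K_a}u^2 .
\end{split}
\end{equation}

We first check that $E<\Lambda$ on $[L_*,\infty)$. By \eqref{derivative} and the second case of Lemma~\ref{travel}, there exists $L_1\geq1$ such that $E'(L)<0$ whenever $a$ is small, $L\geq L_1$ and $E(L)=\Lambda$. By \eqref{cap}, $LE'\leq Ca$ as long as $E\leq\Lambda$. It suffices to take $a_0$ small, with $Ca_0\log L_1<1$.

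Now fix $a$ and put $\bar E=(\nu_1+\nu_2)/2$. By the first case of Lemma~\ref{travel}, there exists $c>0$ such that $LE'(L)\leq-c$ whenever $L$ is large and $\bar E\leq E(L)\leq\Lambda$. Since $\int^\infty dL/L$ diverges, $E(L)<\bar E$ for all large $L$.

Finally, all eigenvalues $E\in(0,\bar E)$ are simple if $a$ is small and $L$ is large. Indeed, $w_1$ ranges over a line, so a multiple eigenvalue has an eigenfunction with $w_1=0$. Then $E\geq\nu_2^L\int_{R<L}u^2$. The region $R>L$ is contained in $\{x<C/L\}$. By \eqref{cap} and the trace inequality on the sections, it carries mass at most $C(a+1/L)$. Thus $E\geq\nu_2^L\,(1-C(a+1/L))>\bar E$, a contradiction.

So $E(L)$ is simple for all large $L$, and by continuity its index is then constant.
\end{proof}

\section{Consequences of the abstract result}\label{consequences}

\subsection{Independence of the limit eigenvalues}\label{transcendence}

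For $e\in\{0,1\}$ let $\partial_e=z^e\,d/dz$. The entire functions
$$
h_0(z)=\mathrm{Ai}(z),\qquad h_1(z)=\sum_{k\geq0}\frac{z^k}{(k!)^2}=J_0(2\sqrt{-z})
$$
satisfy $\partial_e^2h_e=zh_e$. Put $g_e=\partial_eh_e/h_e$.

To $\mu=\mu_n^{\Dir}(\tau)$ we attach $e=0$, $t=\tau^{1/3}$ and $z=-\mu$. The eigenfunction is a multiple of $h_0(\xi+z)$ for $\xi>0$ and of $h_0(-\xi/t+t^2z)$ for $\xi<0$. To $\mu=\mu_n^{\Neu}(\tau)$ we attach $e=1$, $t=\tau$ and $z=-\mu/4$. The eigenfunction is a multiple of $h_1((1-\xi)^2z)$ for $\xi>0$ and of $h_1((t+\xi)^2z)$ for $\xi<0$. In both cases, matching at $\xi=0$ gives
\begin{equation}\label{secular}
t\,(\partial_eh_e)(z)\,h_e(t^2z)+h_e(z)\,(\partial_eh_e)(t^2z)=0 .
\end{equation}

We need the following inequality of Ax--Schanuel type. The first step of its proof is the argument of \cite[Theorem A]{BCFN}. The second identifies the exceptional cases.

\begin{lemma}\label{axschanuel}
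Let $z_1,\dots,z_r$ be non-constant holomorphic functions without zeros on a disc, and let $e_1,\dots,e_r\in\{0,1\}$. Assume that $z_i/z_j$ is not identically equal to a root of unity whenever $i\neq j$ and $e_i=e_j$. Then the field generated by the functions $z_i$ and $g_{e_i}(z_i)$ has transcendence degree at least $r+1$ over $\C$.
\end{lemma}

\begin{proof}
Let $A(z)=\left(\begin{smallmatrix}0&1\\z&0\end{smallmatrix}\right)$. After shrinking the disc, choose solutions $\mathbf Y_i$ of $\partial_{e_i}\mathbf Y=A\mathbf Y$ with determinant $1$ and first column $(h_{e_i},\partial_{e_i}h_{e_i})^T$. Kolchin \cite{Ko} proved that Bessel's equation of order $\alpha\notin\frac12+\mathbb Z$ has differential Galois group $SL_2(\C)$. Our two equations reduce to the orders $\frac13$ and $0$ by algebraic substitutions. Hence the graph of each $\mathbf Y_i$ is Zariski dense in $\C^*\times SL_2$.

Let $\mathcal V\subset(\C^*\times SL_2)^r$ be the Zariski closure of the curve $\Gamma=(z_i,\mathbf Y_i(z_i))_i$. It is irreducible. Since $\mathbf Y_i$ is determined rationally by its first row and $g_{e_i}$, it is enough to show that $\dim\mathcal V\geq3r+1$. Suppose that $\dim\mathcal V\leq3r$.

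\emph{Step 1.} Denote the coordinates by $(z_i,Y_i)$, and consider on $\mathcal V$ the algebraic one-forms
$$
\sigma_i=z_i^{-e_i}dz_i,\qquad\Theta_i=Y_i^{-1}\big(dY_i-A(z_i)Y_i\sigma_i\big).
$$
Near $\Gamma$ write $Y_i=\mathbf Y_i(z_i)G_i$. Then $\Theta=(\Theta_i)_i$ equals $G^{-1}dG$, and $G=(G_i)_i$ is constant on $\Gamma$.

We work on the Zariski open set where $\mathcal V$ is smooth and $\Theta$ has maximal rank; it meets $\Gamma$. By the constant rank theorem, the subspace $\Theta(T_v\mathcal V)\subset\mathfrak{sl}_2^r$ locally depends only on $G(v)$, so it is constant along $\Gamma$. It also depends algebraically on $v$. Hence it is a fixed subspace $\mathfrak h$, and the identity $d\Theta=-\Theta\wedge\Theta$ shows that $\mathfrak h$ is a Lie subalgebra.

This subalgebra is proper, because $\Theta$ kills the tangent to $\Gamma$ and $\dim\mathcal V\leq3r$. It projects onto each factor, because $\mathcal V$ dominates each factor $\C^*\times SL_2$. A subalgebra of a product of simple Lie algebras that projects onto every factor and every pair of factors is the whole product \cite{Ri}. So, by Goursat's lemma, the projection of $\mathfrak h$ on some pair of factors is the graph of an automorphism. In other words, $\Theta_j=c\,\Theta_ic^{-1}$ on $\mathcal V$ for some $i\neq j$ and $c\in SL_2$.

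Write $z,w,\sigma,\sigma',e,e'$ for $z_i,z_j,\sigma_i,\sigma_j,e_i,e_j$. The matrix $U=Y_jcY_i^{-1}$ satisfies
\begin{equation}\label{gauge}
dU=A(w)U\sigma'-UA(z)\sigma
\end{equation}
on $\mathcal V$. Its entries are therefore algebraic over $\C(z,w)$, and locally $U=\mathbf Y_j(w)c_1\mathbf Y_i(z)^{-1}$ with $c_1$ constant. If $z$ and $w$ were algebraically independent, $\mathbf Y_j$ would be algebraic, which it is not. So $z$, $w$ and the entries of $U$ are meromorphic functions on a compact connected Riemann surface.

\emph{Step 2.} Fix a point of this surface, with local coordinate $s$. Let $n,n'\geq0$ be the orders of the poles of $z$ and $w$ there. Put $S_z=\diag(z^{-1/4},z^{1/4})$ if $n>0$, and $S_z=\mathrm{Id}$ otherwise. Along the ray $s\downarrow0$, every fundamental matrix of $dY=A(z)Y\sigma$ has the form
$$
S_z\,B(s)\diag(e^{\Phi},e^{-\Phi})\,c_2,\qquad B^{\pm1}=O(|\log s|),
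$$
with $c_2$ constant and $\Phi$ a convergent Puiseux series in $s$. If $n=0$, this holds with $\Phi=0$, because the solutions have at most a logarithmic singularity. If $n>0$, it is the classical asymptotics of Airy and Bessel functions \cite{Ol}, with $\Phi=\frac23z^{3/2}$ or $\Phi=2z^{1/2}$. The same applies to $w$, with some exponent $\Psi$.

Thus $S_w^{-1}US_z$ equals a matrix with entries $c_{kl}\exp(\pm\Psi\pm\Phi)$, up to left and right factors which, with their inverses, are $O(|\log s|)$. These entries grow at most polynomially, since $U$ is meromorphic. The real parts of the exponents are Puiseux series in $s>0$, so they are bounded above whenever $c_{kl}\neq0$. Hence $S_w^{-1}US_z=O(\log^2s)$. Its entries being Puiseux series, $S_w^{-1}US_z$ is bounded.

It follows that $U_{12}$ has no pole and vanishes at the poles of $z$. So $U_{12}=0$, and $U$ has diagonal $(\alpha,\alpha^{-1})$. Boundedness of both diagonal entries of $S_w^{-1}US_z$ gives $\ord\alpha=(n'-n)/4$. The entry $(1,2)$ of \eqref{gauge} reads $\sigma'=\alpha^2\sigma$. At every point we therefore have
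$$
\ord\sigma-n/2=\ord\sigma'-n'/2 .
$$
The left-hand side equals $-1-(\frac32-e)n$ at a pole of $z$. It equals $-1$ at a zero of $z$ if $e=1$, and is nonnegative in all other cases. The right-hand side behaves in the same way. Since $z$ and $w$ have zeros, we get $e=e'$, and then $n=n'$ everywhere. Hence $\alpha$ is constant.

The entries $(1,1)$ and $(2,1)$ of \eqref{gauge} now give $U_{21}=0$ and $z=\alpha^4w$. Together with $\sigma'=\alpha^2\sigma$ this yields $\alpha^{6-4e}=1$. So $z/w$ is a root of unity, contrary to the assumption.
\end{proof}

\begin{prop}\label{limitindependent}
The functions $\tau$, $\mu_n^{\Dir}(\tau)$ for $n\geq1$, and $\mu_n^{\Neu}(\tau)$ for $n\geq2$, defined on $(0,1)$, are algebraically independent over $\C$.
\end{prop}

\begin{proof}
Take $k$ of the functions $\mu_n^b$, with attached data $(e_i,t_i,z_i)$. We apply Lemma~\ref{axschanuel} to the $2k$ functions $z_i$ and $t_i^2z_i$, on a small disc centred on $(0,1)$.

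These functions are negative on $(0,1)$. As $\tau\to0$, $z_i$ has a nonzero limit and $t_i^2z_i\to0$. In particular $t_i^2z_i$ is not constant. If $z_i$ were constant, \eqref{secular} would hold for every $t\in\C$. Separating odd and even parts in $t$, we would find that $h_{e_i}$ has a double zero at $z_i\neq0$, which is impossible. Finally, two of our functions with the same $e$ whose quotient is a root of unity must be equal. Simplicity of the limit spectra and the behaviour as $\tau\to0$ exclude this.

By \eqref{secular}, $g_{e_i}(t_i^2z_i)=-t_ig_{e_i}(z_i)$. The field in Lemma~\ref{axschanuel} is thus contained in the one generated by the $2k+1$ functions $\tau^{1/3}$, $z_i$, $g_{e_i}(z_i)$. Its transcendence degree is at least $2k+1$, so these functions are algebraically independent.
\end{proof}

\subsection{Polygons and simplices}

\begin{theorem}\label{polygons}
Let $\ell\geq3$. For a generic $\theta\in\mathcal P_\ell$, the family formed by the $2\ell$ coordinates of $\theta$, the numbers $\lambda_n^{\Dir}(\Omega_\theta)$, $n\geq1$, and the numbers $\lambda_n^{\Neu}(\Omega_\theta)$, $n\geq2$, is algebraically independent over $\Q$.
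\end{theorem}

\begin{proof}
Fix $b_1,\dots,b_k$ and a nonzero real polynomial $P(\theta,E_1,\dots,E_k)$. Since there are countably many rational polynomials, it suffices to show that $Z(P)$ is null. Suppose that it is not.

Placing $\ell-3$ equally spaced extra vertices on one side of $\Omega_{a,L}$ defines an affine map $(a,L)\mapsto\theta(a,L)\in\mathcal P_\ell$, for $a\geq0$ and $L>0$. Choose a vector $H$ such that $P(\theta(1,1)+H,\cdot)\neq0$. Then
$$
P(\theta(a,L)+sH,E)=s^m\big(P_0(a,L,E)+sP_1(s,a,L,E)\big)
$$
for some $m\geq0$ and polynomials $P_0\neq0$ and $P_1$.

By Lemma~\ref{dichotomy}, a single set $Z_\Lambda(P)$ contains $\theta(a,L)+sH$ for all $(a,L)\in[0,1]\times[1,2]$ and all small $s$. Dividing by $s^m$ and letting $s\to0$, we see that these triangles $\Omega_{a,L}$ satisfy $P_0$ below $\Lambda$. Theorem~\ref{reduction} provides distinct pairs $(b_i,n_i)\neq(\Neu,1)$ such that
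\begin{equation}\label{thinrelation}
P_0\big(a,L,\lambda_{n_1}^{b_1}(\Omega_{a,L}),\dots,\lambda_{n_k}^{b_k}(\Omega_{a,L})\big)=0\quad\text{on }\mathcal T(L_0).
\end{equation}

In $P_0$ substitute $L=2\nu\eps^{-3}$ and $a=\tau L$, together with $E_i=\nu+\eps^2X_i$ if $b_i=\Dir$ and $E_i=L^{-2}X_i$ if $b_i=\Neu$. The image of this substitution contains an open set. The result is therefore a nonzero Laurent polynomial in $\eps$ with coefficients in $\R[\tau,X_1,\dots,X_k]$. Let $Q$ be its lowest nonzero coefficient. Fix $\tau\in(0,1)$ and let $\eps\to0$ in \eqref{thinrelation}. Proposition~\ref{limit} gives
$$
Q\big(\tau,\mu_{n_1}^{b_1}(\tau),\dots,\mu_{n_k}^{b_k}(\tau)\big)=0,
$$
in contradiction with Proposition~\ref{limitindependent}.
\end{proof}

In higher dimension we need admissible cross-sections. They are supplied by the second part of the next theorem, applied in one dimension less.

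\begin{theorem}\label{simplices}
Let $d\geq2$. A generic $\theta\in\mathcal S_d$ has the following properties.
\begin{itemize}
\item[(i)] The coordinates of $\theta$ and the numbers $\lambda_n^{\Dir}(\Omega_\theta)$, $n\geq1$, are algebraically independent over $\Q$.
\item[(ii)] Let $W$ be the first Cartesian coordinate, or the barycentric coordinate of the first vertex. Then the Dirichlet eigenfunctions satisfy $\int_{\Omega_\theta}W\phi_i\phi_j\neq0$ for all $i\neq j$.
\end{itemize}
\end{theorem}

\begin{proof}
We argue by induction on $d$. There is a simplex $\omega\subset\R^{d-1}$ admissible for the Dirichlet condition. For $d=2$ it is $(0,1)$. For $d>2$, take a simplex satisfying (i) and (ii) in dimension $d-1$ and move its first vertex to the origin.

List the vertices of $\Omega_{a,L}$ with positive orientation, starting with $p$. The proof of Theorem~\ref{polygons}, with $\mathcal M=\mathcal S_d$ and all $b_i=\Dir$, then gives (i).

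In particular almost every simplex has simple Dirichlet spectrum, so Lemma~\ref{dichotomy} applies to the relation $F=\int_{\Omega_\theta}Wu_1u_2$. If $Z(F)$ is not null, Theorem~\ref{reduction} gives $i\neq j$ such that $\int_{\Omega_{1,L}}W\phi_i\phi_j=0$ for all large $L$. On $\Omega_{1,L}$ we have $W=x$ or $W=(x+\rho(y))/(L+1)$. As $\rho$ is bounded, Proposition~\ref{limit} yields $\int_0^\infty\xi f_if_j=0$ in both cases.

On the other hand, write $\mu_n=\mu_n^{\Dir}(0)$. Integration by parts, using the equation $f_n''=(\xi-\mu_n)f_n$ and its derivative, gives
$$
(\mu_i-\mu_j)^2\int_0^\infty\xi f_if_j=2(\mu_i-\mu_j)\int_0^\infty f_i'f_j=-2f_i'(0)f_j'(0)\neq0 .
$$
This contradiction proves (ii).
\end{proof}

\section{Application to control theory}\label{control}

Consider a quantum particle confined to a simplex $\Omega\subset\R^d$, $d\geq2$, and driven by a uniform field of fixed direction and variable intensity $u(t)$:
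\begin{equation}\label{schrodinger}
i\,\partial_t\psi=-\Delta\psi+u(t)\,x_1\psi\quad\text{in }\Omega,\qquad\psi=0\quad\text{on }\partial\Omega .
\end{equation}
We call \eqref{schrodinger} \emph{approximately controllable} if, for all unit vectors $\psi_0,\psi_1\in L^2(\Omega,\C)$ and all $\delta,\eps>0$, some piecewise constant control with values in $(0,\delta)$ steers $\psi_0$ to within distance $\eps$ of $\psi_1$ in finite time.

Chambrion, Mason, Sigalotti and Boscain \cite{CMSB} proved that this holds whenever the Dirichlet spectrum is non-resonant and $\int_\Omega x_1\phi_n\phi_{n+1}\neq0$ for every $n$. In \cite{PS} their criterion is verified for a generic pair consisting of a smooth domain and a bounded control potential. Theorem~\ref{simplices} verifies it with the potential prescribed and with only the vertices allowed to move.

\begin{cor}
Let $d\geq2$. For a generic simplex $\Omega\subset\R^d$, and in particular for almost every triangle, system \eqref{schrodinger} is approximately controllable.
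\end{cor}

\end{document}
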